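# HOW LONG A NON-MONOTONE LINE SEARCH CAN WITHSTAND RANDOM GRADIENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Schittkowski stabilize an SQP method by switching to a non-monotone line search with queue length $L$ whenever the monotone search fails. We determine how long this device can postpone a false termination. We assume exact function values, feasible iterates in a convex set, bounded and uniformly positive definite Hessian approximations, a fixed and sufficiently large number of trial steps, and sub-Gaussian relative gradient errors of small size $\sigma$. For $L\ge2$, the logarithm of the worst-case median time to failure is then of order $L/\sigma^2$ for strongly convex problems of fixed condition number, $(\log L)/\sigma^2$ for convex problems, and $1/\sigma^2$ for general smooth problems. Quadratic examples in two variables show that no step rule with the same queue and the same smallest step length achieves a higher order. If the non-monotone test is used in every iteration, the worst-case order is $1/\sigma^2$ for all $L$, even under strong convexity. For convex problems and long queues, a modified fallback step also attains the best possible dependence on the smallest step length.

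**Key words:** *SQP, non-monotone line search, noisy gradients, false termination, lower bounds*

**Mathematics Subject Classification:** *65K05, 90C30, 90C55*

## 1 Introduction

We study the problem

$$\text{minimize } f(x),\qquad x\in\Omega, \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is closed and convex, for example the whole space or a set given by bounds and linear constraints. The function $f$ is differentiable and scaled so that, for some $\lambda\in[-1,1)$,

$$\frac\lambda2\|y-x\|^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\frac12\|y-x\|^2\qquad(x,y\in\Omega). \tag{1.2}$$

The cases $\lambda>0$, $\lambda=0$ and $\lambda=-1$ correspond to strongly convex, convex and general smooth problems.

With an inaccurate gradient, a sequential quadratic programming (SQP) method may compute an uphill direction. Its line search then uses up the permitted $N$ trials, and the code stops at a non-stationary point. We call this a *breakdown*. Dai and Schittkowski [7] counter it with the test of Grippo, Lampariello and Lucidi [10], which compares a trial value with

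$$R_k\doteq\max\{f(x_j):\max(0,k-L)\le j\le k\}$$

instead of $f(x_k)$. They try three versions: (i) monotone search, (ii) non-monotone search throughout, and (iii) non-monotone search only after the monotone search has failed. On numerical grounds they recommend (iii). Their convergence theorem assumes exact data and does not distinguish the versions, and they leave the analysis of random perturbations open.

We ask how much protection the queue can give when function values are exact and gradients carry random relative errors of size $\sigma$. The basic example is the error model by which [7] motivates the method. It replaces the components of $\nabla f(x_k)$ by

$$g_k^{(i)}=(1+\varepsilon_{k,i})\,\partial_if(x_k),\qquad \varepsilon_{k,i}\sim N(0,\sigma^2)\text{ independent}. \tag{1.3}$$

Let $K^*$ be the largest number of iterations that are completed with probability at least $1/2$ on every instance allowed by the assumptions of Section 2. For $0<\tau\le1$ define

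$$H_\tau(L,\lambda)\doteq1+\sum_{t=1}^L\min\Big\{1,\frac{(\lambda+1/t)^+}{\tau}\Big\},\qquad H\doteq H_1 .$$

With $\lambda^\pm\doteq\max(0,\pm\lambda)$, comparison with the harmonic series gives, up to absolute constant factors,

$$H(L,\lambda)\asymp1+\lambda^+L+\log\big(1+\min\{L,1/\lambda^-\}\big). \tag{1.4}$$

Our main result is that for fixed algorithmic parameters and small $\sigma$, version (iii) satisfies

$$\log K^*\asymp H(L,\lambda)/\sigma^2$$

uniformly in $L$ and $\lambda$. No rule that respects the non-monotone test and the smallest trial step $\omega$ has a higher order. For version (ii), in contrast, $\log K^*\asymp1/\sigma^2$ for every $L$. Thus the queue of version (iii) acts like a division of the error variance by $L$ on strongly convex problems, by $\log L$ on convex problems, and by a constant in general. We also track the dependence on $\omega$. For $\lambda=0$ and $L\ge\omega^{-2}$, the exponent of version (iii) can be improved by a factor of order $1/\omega$, and by no more.

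To see where the logarithm comes from, think of the valley $f(u,y)=\frac12u^2+y$. Along its floor, $L$ unit gradient steps build up a reserve $R_k-f(x_k)$ of size $L$. But once $|u|$ is about one, each unit step with a reversed gradient doubles $u$, so that $O(\log L)$ such steps consume the reserve. The main work is to show that no convex function, in any dimension, is essentially worse than this valley, and that no step rule can avoid the effect.

For exact data, the non-monotone search is analysed by Dai [6] and by Cartis, Sampaio and Toint [4]. The literature on noise mostly changes the algorithm. One approach relaxes the test by a known noise level, see Berahas, Byrd and Nocedal [1] and, for SQP, Oztoprak and Byrd [14]. Another stays at $x_k$ after a rejected step and draws a new gradient, see Cartis and Scheinberg [5] and the extensions [2, 3, 12]. Ding, Tran and Vicente [9] analyse a max-type test in stochastic direct search, again with null steps, and recover the complexity order of the monotone method. These results do not quantify the protection given by the queue, and we know of no earlier estimate of $K^*$ or separation of (ii) from (iii) in terms of breakdown. Our negative results are close in spirit to the non-convergence theory of Huang and Zhang [11] for direct search.

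Section 2 states the algorithm and proves the guarantees. Section 3 contains the matching examples, with all bounds collected in Theorem 3.6. Section 4 discusses the scope of the results.

## 2 Analysis of a Line Search with Non-Monotone Fallback

For $\kappa>0$ and $x\in\Omega$ let

$$D_\kappa(x)\doteq\max_{x+d\in\Omega}\Big\{-\nabla f(x)^Td-\frac\kappa2\|d\|^2\Big\},\qquad a(x)\doteq\sqrt{2D_1(x)} .$$

The measure $a(x)$ vanishes exactly at stationary points and equals $\|\nabla f(x)\|$ if $\Omega=\mathbb R^n$. Clearly $D_\kappa$ is non-increasing in $\kappa$. Replacing $d$ by $(\kappa/\kappa')d$ for $\kappa'>\kappa$ shows that $\kappa D_\kappa$ is non-decreasing, cf. Karimi, Nutini and Schmidt [13].

Write $f_k\doteq f(x_k)$ and $a_k\doteq a(x_k)$. Let $\mathcal F_k$ denote the history before the gradient estimate $g_k$ is drawn. We assume that

$$\|g_k-\nabla f(x_k)\|\le e_ka_k,\qquad \mathbb E\big[\exp(e_k^2/(4\sigma^2))\mid\mathcal F_k\big]\le2. \tag{2.1}$$

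The errors may be biased and dependent. For $\Omega=\mathbb R^n$, model (1.3) satisfies (2.1) in every dimension. Indeed, $e_k^2$ is then a convex combination of the $\varepsilon_{k,i}^2$, and Jensen's inequality bounds the expectation by $\sqrt2$.

Starting from $x_0\in\Omega$, the direction $d_k$ solves

$$\text{minimize }\tfrac12d^TB_kd+g_k^Td,\qquad x_k+d\in\Omega .$$

The symmetric matrices $B_k$ may depend on the history and on $g_k$, subject only to

$$\gamma I\preceq B_k\preceq\Gamma I,\qquad\text{with fixed }0<\gamma<\tfrac12,\ \Gamma\ge1. \tag{2.2}$$

By optimality, the estimated slope $s_k\doteq g_k^Td_k$ satisfies $s_k\le-\gamma\|d_k\|^2$. We put $\Delta_k(\alpha)\doteq f(x_k+\alpha d_k)-f_k$ and $x_{k+1}\doteq x_k+\alpha_kd_k$. The step length comes from the search of [7], limited to $N$ trials.

**Algorithm 2.1.** Fix $0<\beta<1$, $0<\mu<\frac12$ and a reference value $R\ge f_k$.

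Start: $\alpha\doteq1$.

For $i=1,\dots,N$ do:

1) Accept $\alpha_k\doteq\alpha$ and stop if
$$f(x_k+\alpha d_k)\le R+\mu\alpha s_k. \tag{2.3}$$

2) Compute $\bar\alpha\doteq\frac12\alpha^2s_k/(\alpha s_k-\Delta_k(\alpha))$.

3) Replace $\alpha$ by $\max(\beta\alpha,\bar\alpha)$.

If no trial is accepted, the search fails.

After a rejection we have $\Delta_k(\alpha)>\mu\alpha s_k$. Hence the next trial lies in $[\beta\alpha,\bar\beta\alpha]$, where $\bar\beta\doteq\max\{\beta,1/(2-2\mu)\}<1$. In particular, all trials are at least

$$\omega\doteq\beta^{N-1}.$$

We assume throughout that $N$ is so large that $\bar\beta^{N-1}\le\gamma/2$. We consider four rules.

(i) Use Algorithm 2.1 with $R=f_k$.

(ii) Use Algorithm 2.1 with $R=R_k$.

(iii) Try (i), and use (ii) if it fails.

(iv) Try (i). If it fails, test the single step $\alpha=\omega$ by (2.3) with $R=R_k$.

If $\Omega$ is given by bounds, the merit function of [7] is $f$, and (i)–(iii) are the three versions tested there. Let $T\le\infty$ be the index of the iteration in which the rule finds no step. Note that $R_k$ is non-increasing.

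In this section, $\tau\doteq1$ for rule (iii) and $\tau\doteq\omega$ for rule (iv). We use the constants

$$\theta\doteq\frac14\sqrt{\frac{\gamma}{32\Gamma}},\qquad b\doteq\frac1{\mu\gamma},\qquad c_0\doteq\frac{\mu\beta\gamma}{128\Gamma},\qquad C_0\doteq\frac{10}{\gamma^2\theta^2},$$

and we set $\xi_k\doteq-c_0$ if $e_k\le\theta$, and $\xi_k\doteq C_0\tau e_k^2$ otherwise.

**Lemma 2.2.** *If $e_k\le\theta$, none of the four rules breaks down in iteration $k$. For rules (iii) and (iv),*

$$f_{k+1}-f_k+\frac1{2b}\|x_{k+1}-x_k\|^2\le\xi_ka_k^2\qquad\text{if }k<T, \tag{2.4}$$

$$R_k-f_k<\xi_ka_k^2\qquad\text{if }k=T. \tag{2.5}$$

*Proof.* We omit the index $k$. Since $D_{\gamma/2}\le a^2/\gamma$,

$$|s|\le-\nabla f^Td+ea\|d\|\le D_{\gamma/2}+\frac\gamma2\|d\|^2+\frac{e^2a^2}\gamma\le\frac{(1+e^2)a^2}\gamma+\frac{|s|}2 .$$

Thus $\|d\|^2\le2(1+e^2)a^2/\gamma^2$. If $a=0$, then $d=0$ and the first trial is accepted. By (1.2),

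$$\Delta(\alpha)\le\alpha s+\alpha ea\|d\|+\tfrac12\alpha^2\|d\|^2. \tag{2.6}$$

Let $e\le\theta$. The maximizer $d^*$ in $D_1$ satisfies $-\nabla f^Td^*\ge\|d^*\|^2$. Hence $\|d^*\|\le a$, and $-g^Td^*\ge a^2/2-ea^2\ge a^2/4$. Comparing $d$ with $d^*/(4\Gamma)$ in the subproblem gives $|s|\ge a^2/(32\Gamma)$. Therefore $ea\|d\|\le|s|/4$, and (2.6) yields $\Delta(\alpha)\le\alpha s/2$ for $\alpha\le\gamma/2$. So Algorithm 2.1 succeeds for every $R\ge f_k$, with a step of at least $\beta\gamma/2$.

For any step accepted by the monotone test, the left side of (2.4) is at most $-\mu\alpha|s|/2$, by the choice of $b$. This is at most $-c_0a^2$ if $e\le\theta$, and it is never positive.

It remains to consider a failure of the monotone search, so that $e>\theta$. For $\alpha\le\tau$, (2.6) gives

$$\Delta(\alpha)+\alpha|s|+\alpha\|d\|^2\le\alpha\big(\tfrac12e^2a^2+2\|d\|^2\big)\le C_0\tau e^2a^2 .$$

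This proves (2.4) if a step is accepted. Otherwise the trial $\alpha=\tau$ was rejected with $R=R_k$, and (2.5) follows. $\square$

**Lemma 2.3.** *Let $u_0\doteq1/(8C_0\sigma^2)$ and assume $c_0u_0\ge2\log3$. Then*

$$\mathbb E[\exp(u\xi_k)\mid\mathcal F_k]\le\exp\big(-\tfrac12c_0\min\{u,u_0\}\big)\qquad\text{for }0\le u\le u_0/\tau,$$

*and $\mathbb E[\xi_k\mid\mathcal F_k]\le-c_0/2$.*

*Proof.* Let $u_0\le u\le u_0/\tau$. If $e_k>\theta$, then $u\xi_k\le e_k^2/(8\sigma^2)\le e_k^2/(4\sigma^2)-\theta^2/(8\sigma^2)$. By (2.1), the expectation is at most

$$\exp(-c_0u_0)+2\exp(-\theta^2/(8\sigma^2))\le3\exp(-c_0u_0)\le\exp(-c_0u_0/2).$$

The other assertions follow from the case $u=u_0$ by Jensen's inequality. $\square$

In view of (2.5), we must show that the reserve $R_k-f_k$ is usually much larger than $a_k^2$. The difficulty is that $a_k$ can grow while $f_k$ decreases. We therefore work with the gap between $f$ and its Moreau envelope,

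$$\Psi_t(x)\doteq\sup_{y\in\Omega}\Big\{f(x)-f(y)-\frac1{2t}\|y-x\|^2\Big\}.$$

The envelope is a familiar Lyapunov function, see Davis and Drusvyatskiy [8]. Here its parameter will shrink as the iteration under study approaches. Weights that depend on the remaining time also occur in last-iterate analyses such as [15].

**Lemma 2.4.** *Let $t\ge1$ and $x,x'\in\Omega$. Then $\Psi_t(x)\ge a(x)^2/4$. If $\lambda+1/t>0$, then $\Psi_t(x)\le a(x)^2/(\lambda+1/t)$. Moreover,*

$$\Psi_t(x')\le\Psi_{t+b}(x)+f(x')-f(x)+\frac1{2b}\|x'-x\|^2. \tag{2.7}$$

*Proof.* By (1.2), $\Psi_t\ge D_2\ge D_1/2$ and $\Psi_t\le D_{\lambda+1/t}$. The two monotonicity properties give $D_\kappa\le a^2/\kappa$ for $0<\kappa\le2$. Inequality (2.7), a form of the Hopf–Lax semigroup property, follows from

$$\frac{\|y-x\|^2}{t+b}\le\frac{\|y-x'\|^2}t+\frac{\|x'-x\|^2}b .\qquad\square$$

We can now prove the guarantee.

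**Theorem 2.5.** *Assume (1.2), (2.1) and (2.2), let $0\le L\le\infty$, and use rule (iii) or (iv). There are $c,\sigma_0>0$, depending only on $\beta,\mu,\gamma,\Gamma$, such that the following holds for $\sigma\le\sigma_0$.*

*a) For every integer $K\ge1$,*
$$\mathbb P(T<K)\le2\exp(-c/\sigma^2)+K\exp\big(-cH_\tau(L,\lambda)/\sigma^2\big).$$

*b) If $f$ is bounded below on $\Omega$, then $\mathbb E\sum_{k\le T}a_k^2\le2(f_0-\inf_\Omega f)/c_0$.*

The first term in a) accounts for the initial iterations, in which the queue is still short. Part b) shows that a surviving run also makes progress, at a rate independent of $L$.

*Proof.* Put $c_1\doteq c_0/(256bC_0)$ and $\sigma_0^2\doteq c_1/4$, so that Lemma 2.3 applies. Let $h_0\doteq1$, and let $h_t$, $t\ge1$, be the terms of the sum defining $H_\tau$. Let $L^*\doteq\lfloor1/(4b\lambda^-)\rfloor$, with $L^*=\infty$ for $\lambda\ge0$. Fix $k$ and put $\ell\doteq\min\{k,L,L^*\}$. We claim that

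$$\mathbb P(T=k)\le\exp\big(-c_1H_\tau(\ell,\lambda)/\sigma^2\big). \tag{2.8}$$

For $\ell=0$ this follows from Lemma 2.3, since a breakdown requires $\xi_k>0$. Let $\ell\ge1$ and $j\doteq k-\ell$. For $j\le i\le\min\{k,T\}$ define

$$U_i\doteq\Psi_{b(k-i+1)}(x_i),\qquad G_i\doteq\max_{j\le m\le i}f_m-f_i,\qquad\rho_i\doteq a_i^2/U_i,$$

with $\rho_i\doteq4$ if $a_i=0$. Since $b(\ell+1)\lambda^-\le1/2$, Lemma 2.4 shows that $U_i$ is finite and that

$$\lambda^++\frac1{2b(k-i+1)}\le\rho_i\le4. \tag{2.9}$$

Suppose that $T=k$. A stationary iterate is never left and causes no breakdown, so all $a_i$ and $U_i$ are positive. Consider the ratio $X_i\doteq U_i/(U_i+G_i)\in(0,1]$. For $j\le i<k$ and $\delta\doteq\xi_ia_i^2$, inequalities (2.4) and (2.7) give

$$U_{i+1}\le U_i+\delta,\qquad G_{i+1}\ge\max\{0,G_i-\delta\}.$$

Consequently

$$X_{i+1}\le\frac{U_i+\delta}{U_i+G_i}=X_i(1+\rho_i\xi_i)\le X_i\exp(\rho_i\xi_i).$$

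For $\delta\le G_i$, the first inequality holds because $U/(U+G)$ increases in $U$ and decreases in $G$. For $\delta>G_i$, its right side exceeds one.

In iteration $k$, (2.5) gives $G_k\le R_k-f_k<\xi_ka_k^2$, which means that $X_k(1+\rho_k\xi_k)>1$. Since $X_j=1$, we obtain the deterministic implication

$$T=k\quad\Longrightarrow\quad\sum_{i=j}^k\rho_i\xi_i>0. \tag{2.10}$$

Let $q\doteq u_0/(4\tau)$. By (2.9), $q\rho_i\le u_0/\tau$ and $\min\{q\rho_i,u_0\}\ge u_0h_{k-i}/(16b)$. Both $\rho_i$ and the event $\{T\ge i\}$ are determined by $\mathcal F_i$. Using (2.10), and then Lemma 2.3 successively for $i=k,\dots,j$, we find

$$\mathbb P(T=k)\le\mathbb E\Big[\mathbf 1_{\{T\ge k\}}\exp\Big(q\sum_{i=j}^k\rho_i\xi_i\Big)\Big]\le\exp\Big(-\frac{c_0u_0}{32b}\sum_{t=0}^\ell h_t\Big).$$

This is (2.8).

For $1\le t\le L^*$ we have $h_t\ge1/(2t)$. Hence the bounds (2.8) for $k\le\min\{L,L^*\}$ add up to at most

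$$\exp(-c_1/\sigma^2)\sum_{k\ge0}(k+1)^{-2}\le2\exp(-c_1/\sigma^2).$$

For larger $k$ we have $H_\tau(\ell,\lambda)\ge H_\tau(L,\lambda)/(8b)$. This is clear if $\ell=L$. If $\ell=L^*<L$, it holds because the $h_t$ are non-increasing and at most $2/\lambda^-\le8b(\ell+1)$ of them are nonzero. This proves a) with $c=c_1/(8b)$.

For b), note that $a_k^2\le4\Psi_1(x_k)\le4(f_0-\inf_\Omega f)$. By (2.4) and (2.5),

$$\sum_{k<K,\;k\le T}\xi_ka_k^2\ge\inf_\Omega f-f_0 .$$

Take expectations, use $\mathbb E[\xi_k\mid\mathcal F_k]\le-c_0/2$, and let $K\to\infty$. $\square$

In particular, if $f$ is convex and bounded below and $L=\infty$, then with probability at least $1-2\exp(-c/\sigma^2)$ there is no breakdown and $a_k\to0$.

## 3 Worst-Case Examples

All examples are unconstrained quadratic problems with a constant matrix $B_k$ and the errors (1.3), where $\sigma\le1$. Up to Theorem 3.5, the letters $c$ and $C$ denote positive constants depending only on $\beta$ and $\gamma$. We repeatedly use that the errors of one iteration fall into a fixed interval or rectangle with probability at least $\exp(-C/\sigma^2)$.

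We call a rule *admissible* if, in each iteration, it either breaks down or chooses some $\alpha_k\in[\omega,1]$ satisfying (2.3) with $R=R_k$. It may know $f$ and all past and present errors, but not future ones. Rules (i)–(iv) are admissible, as is every other way of selecting a queue length $l(k)\le L$ in Algorithm 2.1. For all admissible rules, $R_k$ is non-increasing.

We first show that backtracking along an uphill direction spends a fixed fraction of the reserve.

**Lemma 3.1.** *Let $f$ be quadratic, $s_k\ne0$, and $\Delta_k(\alpha)\ge\alpha|s_k|/8$ on $[0,1]$. If rule (ii) or (iii) accepts a step $\alpha_k<1$, then*

$$R_{k+1}-f_{k+1}\le(1-\beta^2/5)(R_k-f_k).$$

*Proof.* The monotone search cannot succeed, so the step is found with $R=R_k$. The preceding trial $\alpha'\in[\alpha_k,\alpha_k/\beta]$ was rejected. Since $\Delta_k'(0)\ge0$, the quotient $\Delta_k(\alpha)/\alpha^2$ is non-increasing. Hence

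$$R_k-f_k<\Delta_k(\alpha')+\mu\alpha'|s_k|\le5\Delta_k(\alpha')\le5\beta^{-2}\Delta_k(\alpha_k).$$

Now use $R_{k+1}\le R_k$. $\square$

Rule (ii) can also spend the reserve when gradients are accurate, by accepting steps that overshoot. Then little is left when it is needed.

**Theorem 3.2.** *Let $n=1$, $f(x)=\frac12x^2$, $x_0\ne0$ and $B_k=\gamma<\frac12$. There is $\sigma_1>0$, depending only on $\beta,\gamma,N$, such that for $\sigma\le\sigma_1$ and all $0\le L\le\infty$, rule (ii) satisfies*

$$\mathbb ET\le\exp(CN/\sigma^2).$$

*Proof.* With $w\doteq1+\varepsilon_k$ we have $x_{k+1}=(1-\alpha_kw/\gamma)x_k$ and $|s_k|=2w^2f_k/\gamma$. Step 2) of Algorithm 2.1 becomes

$$\frac1{\bar\alpha}=\frac1\gamma+\frac{2\varepsilon_k}{w}\cdot\frac1\alpha .$$

Hence $1/\alpha_k=P(2\varepsilon_k/w)$, where $P$ belongs to a finite list of nonzero polynomials with non-negative coefficients. The list depends only on $\beta,\gamma,N$. Therefore $x_{k+1}/x_k$ is one of finitely many rational functions $\varphi(\varepsilon_k)$, each of which satisfies $|\varphi(\varepsilon)|\to\infty$ as $|\varepsilon|\to\infty$. It follows that $x_k\ne0$ almost surely, and that

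$$\chi(\varepsilon)\doteq2\max_\varphi\big(-\log|\varphi(\varepsilon)|\big)^+$$

has a finite integral $\|\chi\|_1$ over $\mathbb R$.

Put $Y_k\doteq\log(R_k/f_k)\ge0$ for $k\le T$, and $Y_k\doteq0$ for $k>T$. Then $Y_0=0$ and $Y_{k+1}\le Y_k+\chi(\varepsilon_k)$, where $\mathbb E\chi(\varepsilon_k)\le\|\chi\|_1/\sigma$. Call an index $k\le T$ *exposed* if $R_k<4f_k/\gamma^2$.

Let $k\le T$ be not exposed, and let $|\varepsilon_k|\le\frac12-\gamma$. Then

$$f(x_k+d_k)+\mu|s_k|\le\tfrac32w^2f_k/\gamma^2\le R_k,$$

so the unit step is accepted. It gives $|x_{k+1}|\ge|x_k|/(2\gamma)$, and $Y_k$ decreases by at least $\delta\doteq2\log(1/(2\gamma))>0$. Outside this range of $\varepsilon_k$, the normal density tends to zero uniformly as $\sigma\to0$. For small $\sigma$, the conditional drift of $Y_k$ at every non-exposed $k\le T$ is therefore at most $-\delta/2$. Let $Z$ be the number of exposed indices. Summing the drifts and using $Y_k\ge0$ gives

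$$\mathbb ET\le\Big(1+\frac{2\|\chi\|_1}{\delta\sigma}\Big)\mathbb EZ. \tag{3.1}$$

Now let $k$ be exposed, and suppose that $\varepsilon_i\in[-3,-2]$ for $i=k,k+1,\dots$. In these iterations, $\Delta_i(\alpha)\ge\alpha|s_i|/2\ge2\alpha f_i$. A unit step at least triples $f_i$, so at most $\log_3(4/\gamma^2)$ unit steps occur. The reserve starts below $4f_k/\gamma^2$ and never increases. It must be at least $\omega f_k$ for any step to be accepted, and every step $\alpha_i<1$ reduces it by the factor of Lemma 3.1. So a breakdown occurs within $m\le CN$ iterations.

Thus $\mathbb P(T<k+m\mid\mathcal F_k)\ge\exp(-Cm/\sigma^2)$ at every exposed index, and

$$\exp(-Cm/\sigma^2)\,\mathbb EZ\le\sum_k\mathbb P(k\le T<k+m)\le m .$$

Together with (3.1), this proves the theorem for small $\sigma$. $\square$

To treat all admissible rules, we take $n=2$, $B_k=I$, $x_0=(1,-1)^T$ and

$$f_\nu(x)\doteq\tfrac14\big(x^{(1)}+x^{(2)}\big)^2+\tfrac\nu4\big(x^{(1)}-x^{(2)}\big)^2,\qquad-1\le\nu<1,\ \nu\ne0. \tag{3.2}$$

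The Hessian has the eigenvalues $1$ and $\nu$, so (1.2) holds for $\lambda\le\nu$. Let $(p,r)$ be the coordinates of the gradient in the eigenbasis $(1,\pm1)^T/\sqrt2$. Then $f_\nu=p^2/2+r^2/(2\nu)$, and one iteration reads

$$p'=p-\alpha\big((1+\zeta)p+\eta r\big),\qquad r'=r-\alpha\nu\big((1+\zeta)r+\eta p\big). \tag{3.3}$$

Here $\zeta\doteq(\varepsilon_1+\varepsilon_2)/2$ and $\eta\doteq(\varepsilon_1-\varepsilon_2)/2$ are independent $N(0,\sigma^2/2)$ variables.

Almost surely no iterate is stationary. Indeed, $x_{k+1}=0$ requires $g_k$ to be parallel to $x_k\ne0$. If both components of $\nabla f(x_k)$ are nonzero, this has probability zero. If one of them vanishes, it would make a coordinate axis an eigendirection of the Hessian, which is impossible.

Call an iteration *hostile* if

$$-4\le\zeta\le-3,\qquad\tfrac12\le|\eta|\le1,\qquad\eta pr\le0 .$$

Since $\eta$ is symmetric, this has conditional probability at least $\exp(-C/\sigma^2)$. Both factors $1+\varepsilon_i$ then lie in $[-4,-1]$, so that

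$$\nabla f^Td\ge|s|/4,\qquad|s|=\|d\|^2\ge p^2+r^2. \tag{3.4}$$

**Lemma 3.3.** *Let $0<|\nu|\le\frac14$, $A\ge1/|\nu|$, $r_k\ne0$ and $R_k\le Ar_k^2$. Then $m$ consecutive hostile iterations starting at $k$ force a breakdown, where $m\le C\omega^{-1}\log A$ for every admissible rule, and $m\le C(\log A+N)$ for rule (iii).*

*Proof.* In a completed hostile iteration, (3.3) gives

$$|p'|\ge|p|+\alpha\big(2|p|+\tfrac12|r|\big),\qquad|r'|\ge|r|-\tfrac14\alpha\big(3|r|+|p|\big).$$

So $V\doteq|p|+|r|/4$ satisfies $V'\ge(1+\alpha)V$, starting from $V_k\ge|r_k|/4$.

All later iterates have $f_i\le Ar_k^2$. For $\nu>0$ this yields $p_i^2+r_i^2\le2Ar_k^2$. For $\nu<0$, the sign of $\eta$ gives $|r'|\le\max\{|r|,|\nu p|\}$. Since $|p|$ increases, $|r_i|\le\max\{|r_k|,|\nu p_i|\}$ throughout the hostile iterations. Thus $f_i\ge\frac38p_i^2-\frac12Ar_k^2$, and $p_i^2\le4Ar_k^2$. In both cases $V_i\le3\sqrt A\,|r_k|$. The completed steps therefore satisfy

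$$\prod_i(1+\alpha_i)\le12\sqrt A. \tag{3.5}$$

As $\alpha_i\ge\omega$, the first assertion follows.

For rule (iii), (3.5) allows at most $C\log A$ unit steps. By (3.4) and $\nu\ge-\frac14$,

$$\Delta_i(\alpha)\ge\alpha|s_i|/8\ge\alpha V_i^2/16\ge\alpha r_k^2/256 .$$

The reserve starts at no more than $2Ar_k^2$, never increases, and must be at least $\omega r_k^2/256$ for a step to be accepted. By Lemma 3.1, at most $C\log(A/\omega)$ steps with $\alpha_i<1$ can be completed. $\square$

Next we show that, for small $\nu>0$, no rule can avoid the situation of Lemma 3.3. Put $z\doteq|\zeta|+|\eta|=\max_i|\varepsilon_i|$. Let $\underline\alpha$ be a lower bound for the accepted steps in iterations with $z\le\frac18$. For a general admissible rule we take $\underline\alpha\doteq\omega$. For rule (iii) we take $\underline\alpha\doteq\beta/2$. This is valid because $z\le\frac18$ implies $\Delta(\alpha)\le-\frac89\alpha|s|+\frac12\alpha^2|s|$, so that every $\alpha\le\frac12$ passes (2.3).

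**Lemma 3.4.** *Let $0<\nu\le\underline\alpha/600$, $1\le L<\infty$, and $\sigma^2\le c/N$ with $c$ sufficiently small. Put*

$$m_1\doteq1+\lceil4\underline\alpha^{-1}\log(1/\nu)\rceil,\qquad M\doteq\lfloor1/(32\nu)\rfloor,\qquad J\doteq\lceil L/M\rceil\le1+64\nu L .$$

*From any iteration, with conditional probability at least $2^{-J}\exp(-Cm_1/\sigma^2)$, the next $m_1+JM$ iterations produce either a breakdown or an iterate $x_k$ with $r_k\ne0$ and $R_k\le4^J\nu^{-2}r_k^2$.*

*Proof.* We first move the gradient into the cone $|p|\le|r|$. As long as $|p|>|r|$, we require that

$$|\zeta|\le\tfrac1{16},\qquad\tfrac1{32}\le|\eta|\le\tfrac1{16},\qquad\eta pr\le0 .$$

Then (3.3) gives $|p'|\le(1-7\alpha/8)|p|$ and $|r'|\ge(1-\alpha/4)|r|+\alpha\nu|p|/32$. After one such step, $|p|/|r|\le\nu^{-2}$. Each further step multiplies this ratio by at most $1-\underline\alpha/2$. So with probability at least $\exp(-Cm_1/\sigma^2)$, a breakdown occurs or the cone is reached within $m_1$ steps.

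Now consider a block of $M$ iterations that starts in the cone. Number its iterates $0,\dots,M$, and scale so that $|p_0|\le|r_0|=1$. We claim that with probability at least $1/2$, either a breakdown occurs or

$$|p_M|\le\tfrac12\le|r_M|,\qquad\max_{0\le i\le M}f_i\le\nu^{-2}. \tag{3.6}$$

Let $S_i$ be the event that $x_i$ exists and $|r_j-r_0|\le\frac12$ for all $j<i$. Put $v_i\doteq(|p_i|-\frac14)^+$ on $S_i$, and $v_i\doteq0$ elsewhere. On $S_{i+1}$ we have

$$|p_{i+1}|\le(1-\alpha_i)|p_i|+\alpha_iz_i\big(|p_i|+\tfrac32\big).$$

Distinguishing $z_i\le\frac18$ from $z_i>\frac18$, we get

$$v_{i+1}\le\big(1-\tfrac78\underline\alpha\big)v_i+\hat z_i\big(v_i+\tfrac74\big),\qquad\hat z_i\doteq(1+z_i)\mathbf 1_{\{z_i>1/8\}} .$$

The variable $\hat z_i$ is independent of $v_i$. The normal tail bound and $\sigma^2\le c/N$ give $\mathbb E\hat z_i\le\beta^N/400\le\underline\alpha/200$. Hence $\mathbb Ev_{i+1}\le(1-\underline\alpha/2)\mathbb Ev_i+\underline\alpha/100$, and

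$$\mathbb Ev_i\le\tfrac34\exp(-\underline\alpha i/2)+\tfrac1{50}\le1 .$$

Since $\underline\alpha M\ge9$, we also have $\mathbb Ev_M\le\frac1{32}$.

On $S_{i+1}$, (3.3) gives $|r_{i+1}-r_i|\le\nu\big(\frac32+z_i(v_i+\frac74)\big)$, and $\mathbb Ez_i\le0.13$. Therefore $Q\doteq\sum_{i<M}|r_{i+1}-r_i|\mathbf 1_{S_{i+1}}$ satisfies $\mathbb EQ\le2\nu M\le\frac1{16}$. By Markov's inequality, the three conditions

$$Q\le\frac12,\qquad v_M\le\frac14,\qquad\sum_{i=1}^Mv_i\le\frac1{2\nu}$$

hold together with probability at least $1-\frac18-\frac18-\frac1{16}>\frac12$. Suppose they hold and there is no breakdown. By induction, all $S_i$ occur and $|r_i-r_0|\le\frac12$ for $i\le M$. Moreover, $|p_M|\le\frac12$ and $|p_i|\le1/\nu$. This gives (3.6).

A block satisfying (3.6) ends in the cone again. So with probability at least $2^{-J}$, we see a breakdown or $J$ such blocks in succession. In the latter case the blocks cover the whole queue, and $|r|$ at the start of each block is at most $2^J$ times its final value. The bound on $R_k$ follows. $\square$

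**Theorem 3.5.** *Let $\sigma^2\le c/N$ with $c$ sufficiently small, and consider problem (3.2).*

*a) If $0<\nu<1$ and $L<\infty$, every admissible rule satisfies $\mathbb ET\le\exp(C(L+1)/\sigma^2)$.*

*b) Let $-1\le\lambda<1$ and $L<\infty$, where $L=\infty$ is also allowed if $\lambda<0$. There is $\nu\in[\lambda,1)$, depending only on $L$ and $\lambda$, such that with $H=H(L,\lambda)$,*

$$\mathbb ET\le\exp\Big(\frac{CH}{\omega\sigma^2}\Big)\ \text{ for every admissible rule},\qquad\mathbb ET\le\exp\Big(\frac{C(H+N)}{\sigma^2}\Big)\ \text{ for rule (iii)}.$$

*Proof.* Suppose that, from every iteration, a breakdown follows within $m$ iterations with conditional probability at least $\pi$. Then $\mathbb ET\le m/\pi$. We use this in all cases.

For $\nu>0$, every completed hostile iteration increases $f$, by (3.4) and convexity. After $L$ of them, the current value is the largest in the queue. One more hostile iteration then causes a breakdown. This proves a).

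For b), first let $\lambda<0$ and $L|\lambda|\ge1$. Take $\nu\doteq-\min\{|\lambda|,\frac14\}$. Since $f_k\le R_k\le f_0<0$, we have $r_k\ne0$, and Lemma 3.3 applies at every iterate with $A=1/|\nu|$. By (1.4), $\log A\le CH$, and both bounds follow.

In all other cases take $\nu\doteq\max\{\lambda,1/(L+2)\}$. By (1.4),

$$\log(L+2)+\log(1/\nu)+\nu L\le CH .$$

If $\nu>\underline\alpha/600$, then $L+1\le CH/\underline\alpha$, and a) gives the assertion. Otherwise we apply Lemma 3.4, followed by Lemma 3.3 with $A=4^J\nu^{-2}$. Here $J+\log A\le CH$ and $m_1\le CH/\underline\alpha$. The whole attempt takes at most $m_1+m+2L+2$ iterations. It leads to a breakdown with probability at least $2^{-J}\exp(-C(m_1+m)/\sigma^2)$. Inserting the two values of $\underline\alpha$ and the two bounds for $m$ completes the proof. $\square$

We now combine the guarantees and the examples. For a given rule, let $K^*$ be the largest integer $K$ such that $\mathbb P(T<K)\le\frac12$ for all problems, starting points, errors and matrices satisfying (1.2), (2.1) and (2.2).

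**Theorem 3.6.** *There are $c,C>0$, depending only on $\beta,\mu,\gamma,\Gamma$, and $\sigma_2>0$, depending in addition on $N$, such that the bounds of Table 1 hold for all $\sigma\le\sigma_2$, $0\le L<\infty$ and $-1\le\lambda<1$. If $\lambda\ge0$ and $L\ge\omega^{-2}$, then $H_\omega\ge c\min\{L+1,H/\omega\}$, so that the two bounds for rule (iv) have the same order.*

| rule | lower bound for $\sigma^2\log K^*$ | upper bound for $\sigma^2\log K^*$ |
|---|---|---|
| (i), (ii) | $c$ | $CN$ |
| (iii) | $cH$ | $C(H+N)$ |
| (iv) | $cH_\omega$ | $C\min\{L+1,H/\omega\}$ |
| any admissible rule | – | $C\min\{L+1,H/\omega\}$ |

Table 1: Worst-case time to breakdown

*Proof.* The lower bounds for (iii) and (iv) follow from Theorem 2.5 a). For (i) and (ii), Lemma 2.2 and (2.1) give $\mathbb P(T=k)\le2\exp(-\theta^2/(4\sigma^2))$.

By Markov's inequality, $K^*\le2\mathbb ET$ for every instance. The upper bounds thus follow from Theorems 3.2 and 3.5. Here rule (i) is rule (ii) with $L=0$, and Theorem 3.5 a) is used with $\nu=\max\{\lambda,\frac12\}$.

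Finally, let $\lambda\ge0$ and $L\ge\omega^{-2}$. If $\lambda\ge\omega$, then $H_\omega=L+1$. Otherwise $(\lambda+1/t)/\omega\le2$ for $t\ge\sqrt L$, and (1.4) gives

$$H_\omega\ge\frac1{2\omega}\sum_{\sqrt L\le t\le L}\Big(\lambda+\frac1t\Big)\ge\frac{cH}\omega .\qquad\square$$

## 4 Conclusions and Discussions

For small relative gradient errors, the recommendation of Dai and Schittkowski has a worst-case justification. With $N$ fixed, reserving the non-monotone test for failures attains the best order of $\log K^*$ for every queue length and every lower curvature bound. Using it in all iterations can forfeit the whole gain. The example for this loss has unit steps that overshoot, and we do not claim the loss for well-scaled $B_k$.

The results also show how far the method can be improved. For $\lambda=0$ and $L\ge\omega^{-2}$, rule (iv) raises $\sigma^2\log K^*$ from order $\log L$ to order $\omega^{-1}\log L$, which is optimal. But under the errors (1.3), no finite queue gives almost sure convergence, even on a strongly convex quadratic. On the indefinite example, an infinite queue does not prevent breakdown either. These limits concern methods that must move in each iteration. A method that can stay at $x_k$ and draw an independent gradient, as in [5], is not subject to them.

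Several questions remain open. Our guarantees do not cover errors in function values or the augmented Lagrangian merit function for nonlinear constraints. When constraints are active, (2.1) measures errors relative to $a(x_k)$ and is stronger than (1.3). The constants and the admissible noise level have not been optimized. Finally, the examples use constant matrices, as the theory of [7] permits, and we do not know whether they persist under BFGS updates.
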